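# Collective Acceptability: Quadratic Quota Thresholds for Aggregating Support-Relations of Bipolar Argumentation Frameworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ agents share $m$ arguments and an attack-relation but disagree about supports. It is known that the unanimity rule keeps an argument credulously acceptable whenever it is so for every agent. We ask how far below unanimity the quota for adopting a support can be set. A quota $q$ works on every attack-relation in a given class exactly when $h(n-q)<n$, where $h$ is an extremal parameter of the class. Under d-preferred semantics, we show that $h$ is asymptotic to $m^2/4$ for arbitrary attack-relations, to $m^2/6$ for acyclic ones, and to $m^2/10$ for debate forests. Under s-preferred and c-preferred semantics we prove $h=\Theta(m^2)$ for all three classes, without determining the constants. The negative results apply to every rule that adopts all supports meeting the quota, and need neither independence nor neutrality.

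## 1 Introduction

In a bipolar argumentation framework, arguments can support as well as attack each other [3, 4]. Chen [5] studied groups that agree on the arguments and attacks and vote on the supports. In that model, the unanimity rule preserves acceptability: an argument that belongs to a preferred extension for each agent also belongs to a preferred extension of the outcome.

Unanimity, however, lets any single agent block a support. A group may prefer a quota of two thirds, or of ninety per cent. The following example shows that even a much higher quota can fail in a small debate.

**Example 1.** A proposal $a$ faces two objections, $b$ and $c$. There is a set $X$ of ten replies to $b$, which form five pairs of mutually attacking rivals, and a set $Y$ of ten replies to $c$. To defend $a$, one needs a reply of each kind.

A hundred agents consider the hundred possible supports from $X$ to $Y$. Each agent rejects a different one and endorses the other ninety-nine. The agent who rejects the support from $x$ to $y$ can defend $a$ with $y$ and the rival of $x$. So everyone finds $a$ acceptable.

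Yet every support receives 99% of the votes. If all are adopted, each member of $X$ attacks a supporter of each member of $Y$, and $a$ has no conflict-free defence. △

With the same 23 arguments and 100 agents, a quota of 96 preserves the d-admissibility of every fixed set of arguments (Proposition 2). Acceptability is harder to preserve because agents may accept the same argument for different reasons. Our aim is to measure how much harder.

A standard argument from social choice shows that a quota $q$ preserves acceptability if and only if $h(n-q)<n$. Here $h$ is the largest size of a minimal set of supports that makes some argument unacceptable. Our contribution is to estimate the largest value of $h$ on $m$ arguments:

| Attack-relations | d-preferred | s-preferred and c-preferred |
|---|---|---|
| arbitrary | $(\frac14+o(1))m^2$ | between $(\frac16-o(1))m^2$ and $\frac14m^2$ |
| acyclic | $(\frac16+o(1))m^2$ | between $(\frac16-o(1))m^2$ and $\frac14m^2$ |
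| debate forests | $(\frac1{10}+o(1))m^2$ | between $(\frac1{10}-o(1))m^2$ and $\frac14m^2$ |

A debate forest is an acyclic attack-relation in which each argument attacks at most one other. Even for these, the share of dissenters that can always be overruled is only of order $1/m^2$.

**Paper overview.** Section 2 recalls the semantics and Section 3 describes the aggregation model. Section 4 states our results. We discuss related work in Section 5 and open problems in Section 6. The longer proofs are in the appendix.

## 2 Bipolar argumentation

We use the semantics of [5]. A *bipolar argumentation framework* (BAF) is a triple $\langle \mathit{Arg},\rightharpoonup,S\rangle$. Here $\mathit{Arg}$ is a finite set of arguments, and the attack-relation $\rightharpoonup$ and the support-relation $S$ are disjoint binary relations on it. Their disjointness is called the *essential constraint*.

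We write $u\rightsquigarrow v$ for $(u,v)\in S$, and $S-e$ for $S\setminus\{e\}$. We say that $u$ *reaches* $v$, written $u\rightsquigarrow^*v$, if a path of zero or more supports leads from $u$ to $v$. Paths never repeat an argument.

**Definition 1.** A set $\Delta\subseteq\mathit{Arg}$ *set-attacks* $v$ if there are $u\in\Delta$ and $z\in\mathit{Arg}$ with $u\rightsquigarrow^*z\rightharpoonup v$ (a *supported attack*) or $u\rightharpoonup z\rightsquigarrow^*v$ (a *secondary attack*).

Both patterns include direct attacks. The unqualified word "attacks" always refers to $\rightharpoonup$.

**Definition 2.** A set $\Delta$ is

- *conflict-free* if it set-attacks none of its members;
- *safe* if it set-attacks no argument reached by one of its members;
- *closed* if it contains every argument reached by one of its members;
- *self-defending* if every attacker of a member is attacked by a member.

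**Definition 3.** A self-defending set is *d-admissible* if it is conflict-free, *s-admissible* if it is safe, and *c-admissible* if it is conflict-free and closed. For $\sigma\in\{d,s,c\}$, the maximal $\sigma$-admissible sets are the *$\sigma$-preferred extensions*. An argument is *$\sigma$-acceptable* if it belongs to one of them, or equivalently to some $\sigma$-admissible set.

We use three immediate consequences of these definitions.

1. Every c-admissible set is s-admissible, and every s-admissible set is d-admissible.
2. All these notions depend on $S$ only through $\rightsquigarrow^*$.
3. (*Monotonicity.*) An argument that is $\sigma$-acceptable under $S$ is $\sigma$-acceptable under every subset of $S$. See also [5, Lemmas 11–13].

A d-admissible set is also admissible in Dung's sense in $\langle\mathit{Arg},\rightharpoonup\rangle$. We call $\rightharpoonup$ *single-status* if this framework has exactly one preferred extension. That extension contains no direct attack, and it includes every d-admissible set, whatever the supports are. Finite acyclic attack-relations are single-status [10].

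## 3 The model

Fix $\mathit{Arg}$ with $|\mathit{Arg}|=m$, an attack-relation, and a set of agents $N=\{1,\dots,n\}$. A *profile* $\mathbf S=(S_1,\dots,S_n)$ lists one support-relation per agent, each satisfying the essential constraint. An *aggregation rule* $F$ maps profiles to support-relations. For a support $e$, let $N_e=\{i\in N: e\in S_i\}$.

**Definition 4.** A rule $F$ *preserves $\sigma$-acceptability* if, for every profile $\mathbf S$, every argument that is $\sigma$-acceptable under each $S_i$ is $\sigma$-acceptable under $F(\mathbf S)$.

**Definition 5.** Let $\mathcal W$ be a family of subsets of $N$, called *winning coalitions*, with $N\in\mathcal W$ and $\emptyset\notin\mathcal W$. It defines the rule $F_{\mathcal W}(\mathbf S)=\{e:N_e\in\mathcal W\}$. For $1\le q\le n$, the *quota rule* is $F_q(\mathbf S)=\{e:|N_e|\ge q\}$.

The rules $F_{\mathcal W}$ are the unanimous, grounded, neutral and independent rules of [5], and $F_n$ is the unanimity rule. Our negative results also cover rules that satisfy only the following condition.

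**Definition 6.** A rule $F$ *honours quota $q$* if $F_q(\mathbf S)\subseteq F(\mathbf S)$ for every profile $\mathbf S$.

Such a rule may inspect the attacks and the whole profile, and may treat supports with fewer than $q$ votes as it pleases.

## 4 Preservation results

We first reduce preservation to an extremal question about single BAFs. We then treat arbitrary attack-relations, followed by acyclic ones and debate forests. Finally, we translate the bounds back into statements about rules.

### 4.1 Quota rules and critical sets

**Definition 7.** A support-relation $S$ is *$\sigma$-critical for $a$* if $a$ is not $\sigma$-acceptable under $S$ but is $\sigma$-acceptable under $S-e$ for every $e\in S$. Let $h_\sigma(\rightharpoonup)$ be the largest size of a set that is $\sigma$-critical for some argument, or $0$ if there is none.

The next lemma is an instance of a well-known intersection criterion [9, 16, 17].

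**Lemma 1.** *Fix an attack-relation and $\sigma\in\{d,s,c\}$, and let $h=h_\sigma(\rightharpoonup)$.*

1. *$F_{\mathcal W}$ preserves $\sigma$-acceptability if and only if every collection of at most $h$ winning coalitions has a common member.*
2. *If $h(n-q)<n$, then $F_q$ preserves $\sigma$-acceptability. Otherwise no rule that honours quota $q$ does.*

For comparison, a linear factor suffices when the agents agree on a whole set of arguments.

**Proposition 2.** *If $(m-1)(n-q)<n$, then every set that is d-admissible for all agents is d-admissible under $F_q(\mathbf S)$.*

*Proof.* Defence does not depend on supports. A conflict in the outcome uses a path of at most $m-1$ supports, each rejected by at most $n-q$ agents. Some agent therefore endorses the whole path and has the same conflict. □

We write $h^{\rm all}_\sigma(m)$, $h^{\rm one}_\sigma(m)$, $h^{\rm acyc}_\sigma(m)$ and $h^{\rm for}_\sigma(m)$ for the maximum of $h_\sigma(\rightharpoonup)$ on $m$ arguments over all attack-relations, single-status ones, acyclic ones and debate forests, respectively. Each class includes the next. Asymptotic notation refers to $m\to\infty$.

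### 4.2 Preservation results for arbitrary attack-relations

Call $S$ *irredundant* if deleting any support changes $\rightsquigarrow^*$. Critical sets are irredundant, since acceptability depends only on $\rightsquigarrow^*$. The following bound on transitive reductions is folklore.

**Lemma 3.** *An irredundant relation on $m\ge7$ arguments has at most $m^2/4$ members.*

Under d-preferred semantics, the construction of Example 1 attains this bound up to a linear term.

**Theorem 4.** *For $m\ge7$ and $\sigma\in\{d,s,c\}$ we have $h^{\rm all}_\sigma(m)\le m^2/4$. Moreover,*
$$h^{\rm all}_d(m)\ \ge\ \frac{(m-3)^2}{4}-1 .$$

### 4.3 Preservation results for acyclic attack-relations and debate forests

In Example 1, each member of $X$ is used in some defences of $a$ and attacked in others. This cannot happen in a single-status attack-relation. Two lemmas allow us to quantify the loss.

The first deals with long paths of supports. Call $e\in S$ a *bridge* for an ordered pair $(s,t)$ if $s$ reaches $t$ under $S$ but not under $S-e$.

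**Lemma 5.** *For every $\varepsilon>0$ and all sufficiently large $m$, every irredundant relation $S$ on $m$ arguments has a subset $E$ with $|S\setminus E|\le\varepsilon m^2$ such that no ordered pair has two bridges in $E$.*

The second counts supports that are each solely responsible for a conflict between two arguments. Its two types will correspond to supported and secondary attacks.

**Lemma 6.** *Let $U$ and $Z$ be finite sets, and let $K_1(z)\subseteq K_2(z)\subseteq U$ for each $z\in Z$. For each $e$ in a finite set $E$, let $(u_e,z_e,\tau_e,v_e)$ be a tuple with*
$$u_e\in U,\qquad z_e\in Z,\qquad \tau_e\in\{1,2\},\qquad v_e\in K_e:=K_{\tau_e}(z_e).$$
*Say that $e$ covers the sets $\{u_e,w\}$ with $w\in K_e$. Suppose that, for each $e$, no $f\ne e$ covers $\{u_e,v_e\}$. Then, for some integer $k$ with $0\le k\le|Z|$,*
$$|E|\ \le\ k|U|-\frac{k^2}{2}+|U| .$$

These lemmas give the upper bounds in our two main theorems.

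**Theorem 7.** *Both $h^{\rm acyc}_d(m)$ and $h^{\rm one}_d(m)$ equal $(\frac16+o(1))m^2$. For every $\sigma\in\{d,s,c\}$ we have $h^{\rm acyc}_\sigma(m)\ge m^2/6-O(m^{5/3})$.*

**Theorem 8.** *We have $h^{\rm for}_d(m)=(\frac1{10}+o(1))m^2$. For every $\sigma\in\{d,s,c\}$ we have $h^{\rm for}_\sigma(m)\ge m^2/10-O(m^{5/3})$.*

In both lower-bound constructions, even the union of the attacks and supports is acyclic. The lower bounds therefore apply to the acyclic BAFs originally considered in [3].

Supported attacks are associated with the deductive reading of support, and secondary attacks with the necessary reading [4]. The three constants do not come from mixing the two.

**Proposition 9.** *Suppose that Definition 1 admits only supported attacks, or only secondary attacks. Then Lemma 1 and Theorems 4, 7 and 8 remain true for $\sigma=d$.*

### 4.4 Consequences for aggregation rules

**Corollary 10.** *Fix $\sigma\in\{d,s,c\}$ and one of the four classes of attack-relations on $m$ arguments. Let $h$ be the corresponding maximum, and suppose that $h\ge1$.*

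1. *The least $q$ such that every attack-relation in the class admits a rule that honours quota $q$ and preserves $\sigma$-acceptability is $n+1-\lceil n/h\rceil$. For this $q$, the rule $F_q$ works throughout the class.*
2. *If $n\le h$, then $F_{\mathcal W}$ preserves $\sigma$-acceptability throughout the class if and only if some agent has a veto, that is, belongs to every winning coalition. In particular, unanimity is then the only quota rule that does so.*

*Proof.* The first claim restates Lemma 1(2). For the second, an agent with a veto is a common member of any winning coalitions. If there is no such agent, choose for each agent a winning coalition that omits her. These at most $n\le h$ coalitions have no common member. Now apply Lemma 1(1). □

Under d-preferred semantics, therefore, a group can always afford to overrule a lone dissenter only once it has more than about $m^2/4$ members. The figure falls to about $m^2/6$ if the attacks are known to be acyclic, and to about $m^2/10$ if they form a debate forest.

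## 5 Related work

The closest work is that of Chen [5], who introduced the model and proved that unanimity preserves acceptability under all three semantics (Propositions 15 and 16 there). That paper does not consider lower quotas for acceptability.

When agents disagree about attacks, the known results on acceptability take a different form. Chen and Endriss [7] obtain a dictatorship theorem for abstract frameworks with at least four arguments. Lauren et al. [13] state an analogue for bipolar assumption-based argumentation, in which both attacks and supports vary, and Dickie et al. [8] develop that setting further. Chen and Endriss [6] study quota rules that aggregate extensions of one fixed framework.

The link between quotas and minimal inconsistent sets goes back to Nakamura [16]. It was developed by Nehring and Puppe [17], Dietrich and List [9], and Grandi and Endriss [12]. Lemma 1 and Corollary 10 apply this link. What is new here is the size of the minimal sets, given by Theorems 4, 7 and 8.

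Lemma 3 combines the structure of transitive reductions [1] with Mantel's theorem [15]. The idea of using the Ruzsa–Szemerédi theorem [18] to discard $o(m^2)$ edges of an edge-critical graph is due to Füredi [11]. It is also used by Loh and Ma [14] for diameter-critical graphs and by Bodwin [2] for distance preservers. Lemma 5 adapts it to directed reachability. Constructions in which matched partners certify that edges are critical also appear in [14].

## 6 Conclusion

We have determined, up to lower-order terms, the share of dissenters that can be overruled on each support without endangering d-acceptability, for three natural classes of attack-relations. In each class that share is inversely proportional to the square of the number of arguments. For the d-admissibility of a fixed set, any share below $1/(m-1)$ can be overruled.

For s-preferred and c-preferred semantics we have found the order of growth but not the constants. The defences used in Example 1 are neither safe nor closed, so that construction does not transfer. We do not know whether the constant for arbitrary attack-relations is $1/6$ under these semantics. It would also be interesting to obtain polynomial error terms in Theorems 7 and 8.

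## Appendix: Remaining Proofs

### Proof of Lemma 1

Suppose that every collection of at most $h$ winning coalitions has a common member, and that $a$ is unacceptable under $F_{\mathcal W}(\mathbf S)$. The outcome includes a set $S$ that is critical for $a$. The coalitions $N_e$ with $e\in S$ are winning, so $S\subseteq S_i$ for some agent $i$. By monotonicity, $a$ is unacceptable for $i$.

Conversely, suppose that some $h\ge1$ winning coalitions, with repetitions allowed, have no common member. Take a set $S$ of size $h$ that is critical for some $a$, and index the coalitions as $C_e$ for $e\in S$. Put $S_i=\{e\in S:i\in C_e\}$. Each $S_i$ is a proper subset of $S$, so all agents accept $a$. But $F_{\mathcal W}(\mathbf S)=S$. This proves (1).

There are $h$ coalitions of size at least $q$ with no common member exactly when $h$ sets of size at most $n-q$ can cover $N$, that is, when $h(n-q)\ge n$. If there are none, (1) applies to $F_q$. Otherwise, on the profile just constructed, any rule honouring quota $q$ returns a superset of $S$. By monotonicity, $a$ is unacceptable there. This proves (2). □

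### Proof of Lemma 3

Let the irredundant relation $S$ have $c$ strongly connected components. A component with $r$ arguments is spanned by an out-tree and an in-tree with a common root. Any other support inside it would be redundant, so it contains at most $2(r-1)$ supports. Hence at most $2(m-c)$ supports lie inside components.

Two components are joined by at most one support. No three components are pairwise joined: the triangle could not be cyclic, so one of its supports would be redundant. Mantel's theorem states that a triangle-free graph on $c$ vertices has at most $c^2/4$ edges. Thus
$$|S|\le 2(m-c)+c^2/4 .$$
The right-hand side is convex in $c$. Its values at $c=1$ and $c=m$ are $2m-7/4$ and $m^2/4$, and the former is at most the latter when $m\ge7$. □

### Proof of Theorem 4

The upper bound follows from Lemma 3.

For the lower bound, partition $\mathit{Arg}$ into $\{a,b,c\}$, $X$ and $Y$, where $|X|$ is even and differs from $|Y|$ by at most $2$. Both sets are nonempty, and $|X||Y|\ge(m-3)^2/4-1$. Split $X$ into pairs and write $\bar x$ for the partner of $x$. The attacks are
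$$b\rightharpoonup a,\qquad c\rightharpoonup a,\qquad x\rightharpoonup b,\qquad x\rightharpoonup\bar x,\qquad y\rightharpoonup c\qquad(x\in X,\ y\in Y).$$
Let $S=X\times Y$, which satisfies the essential constraint.

A self-defending set containing $a$ contains some $x\in X$ and some $y\in Y$. Since $x\rightharpoonup\bar x\rightsquigarrow y$, it is not conflict-free under $S$.

Now delete a support $(x,y)$, and let $\Delta=\{a,\bar x,y\}$. The attackers of $\Delta$ are $b$, $c$ and $x$, and these are exactly the arguments that $\Delta$ attacks. So $\Delta$ is self-defending. None of the three receives a support, so there is no supported attack within $\Delta$. None of them reaches $\Delta$, so there is no secondary attack within $\Delta$. Thus $\Delta$ is d-admissible, and $S$ is d-critical for $a$. □

### Proof of Lemma 5

We use the Ruzsa–Szemerédi theorem [18] in the following form: a graph on $M$ vertices in which every edge lies in exactly one triangle has $o(M^2)$ edges.

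First discard the supports inside strongly connected components. As in the proof of Lemma 3, there are fewer than $2m$. Call two remaining supports *linked* if they are bridges for a common ordered pair. Choose a maximal family $\mathcal P$ of disjoint linked pairs, discard their members too, and let $E$ be what remains. By maximality, no two members of $E$ are linked. It suffices to prove $|\mathcal P|=o(m^2)$.

Let $\{e,f\}\in\mathcal P$ consist of bridges for $(s,t)$. Fix a path from $s$ to $t$, and say that $e=(u,x)$ precedes $f=(x',z)$ on it. Every path from $u$ to $z$ uses $e$, since otherwise we could splice it into the fixed path and get from $s$ to $t$ without $e$. Similarly, every path from $x$ to $z$ uses $f$. As paths do not repeat arguments,

> every path from $u$ to $z$ begins with $e$, and every path from $x$ to $z$ ends with $f$.

Take three disjoint copies of $\mathit{Arg}$, and for each member of $\mathcal P$ draw the undirected triangle $u_1x_2z_3$, where subscripts indicate the copy. Each of $(u,x)$ and $(u,z)$ determines $e$, and $(x,z)$ determines $f$. The members of $\mathcal P$ are disjoint, so the triangles drawn are edge-disjoint.

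Consider any triangle $u_1y_2z_3$ of the resulting graph. Its edge $u_1z_3$ comes from a drawn triangle $u_1x_2z_3$. Its other edges show that $(u,y)$ is a support between different components and that $y$ reaches $z$. Since $y$ does not reach $u$, some path from $u$ to $z$ begins with $(u,y)$. Hence $y=x$.

So the graph has only the drawn triangles, and every edge lies in exactly one of them. It has $3m$ vertices and $3|\mathcal P|$ edges. Therefore $|\mathcal P|=o(m^2)$. □

### Proof of Lemma 6

Each $e$ covers its own set $\{u_e,v_e\}$, so these sets are distinct. Discard the at most $|U|$ elements with $u_e=v_e$, and call the remainder $E'$.

The pairs $(u_e,z_e)$ are also distinct. Indeed, if $e\neq f$ shared such a pair and $\tau_e\le\tau_f$, then $f$ would cover $\{u_e,v_e\}$.

For $\tau=1,2$, let $B_\tau$ be the bipartite graph joining each $z\in Z$ to the members of $K_\tau(z)$. Take a maximal matching $M_1$ of $B_1$, and extend it to a maximal matching $M_2$ of $B_2$. Let $W\subseteq U$ be the set matched by $M_2$, and put $k=|W|\le|Z|$.

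For $u\in U$, define
$$E_u=\{e\in E':u_e=u\},\qquad T_u=\{u_f: f\in E',\ v_f=u\}.$$
We claim that
$$|E_u|+|T_u\cap W|\le k. \tag{1}$$

To prove this, we define $\varphi(e)\in W\cap K_e$ for each $e\in E_u$. If $v_e\in W$, put $\varphi(e)=v_e$. Otherwise $v_e$ is unmatched in $M_{\tau_e}$ and adjacent to $z_e$ in $B_{\tau_e}$. By maximality, $M_{\tau_e}$ matches $z_e$, and we let $\varphi(e)$ be its mate.

The map $\varphi$ is injective. Suppose that $\varphi(e)=\varphi(f)$ for distinct $e,f\in E_u$. If $\varphi(e)=v_e$, then $v_e\in K_f$, so $f$ covers $\{u_e,v_e\}$. The case $\varphi(f)=v_f$ is symmetric. Otherwise $z_e$ and $z_f$ have the same mate in $M_2$, so $z_e=z_f$. All three cases are impossible.

Moreover, $\varphi$ avoids $T_u$. Suppose that $\varphi(e)=u_f$ for some $f\in E'$ with $v_f=u$. Then $e$ covers $\{u_f,v_f\}$. But $e\ne f$, because $u_e=u=v_f\ne u_f$. This contradiction completes the proof of (1).

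Let $A$ be the number of $f\in E'$ with $u_f\in W$. Then $\sum_u|T_u\cap W|=A$. Summing (1) over $U$, and summing $|E_u|\le k$ over $U\setminus W$, gives
$$|E'|+A\le k|U|,\qquad |E'|-A\le k(|U|-k).$$
Adding these yields $|E'|\le k|U|-k^2/2$. □

### Proof of Theorems 7 and 8

**Setup for the upper bounds.** Let $\rightharpoonup$ be single-status, with preferred extension $G$ in Dung's sense. Let $S$ be d-critical for $a$. Take $E\subseteq S$ from Lemma 5, so that $|S|=|E|+o(m^2)$.

For each $e\in E$, choose $\Delta_e$ inclusion-minimal among the sets that contain $a$ and are d-admissible under $S-e$. Then $\Delta_e\subseteq G$. Since $\Delta_e$ is self-defending, it cannot be conflict-free under $S$. So we can choose $u_e,v_e\in\Delta_e$, an argument $z_e$ and a type $\tau_e$ such that, under $S$,

- $\tau_e=1$ and $u_e\rightsquigarrow^*z_e\rightharpoonup v_e$, or
- $\tau_e=2$ and $v_e\rightharpoonup z_e\rightsquigarrow^*u_e$.

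The support $e$ is a bridge for $(u_e,z_e)$ in the first case and for $(z_e,u_e)$ in the second. We need the following observation.

> **(★)** Let $e,f\in E$ be distinct, with $u_f\in\Delta_e$. Then $z_f$ attacks no member of $\Delta_e$. If $\tau_f=2$, then also no member of $\Delta_e$ attacks $z_f$.

By the choice of $E$, the connection between $u_f$ and $z_f$ survives in $S-e$. If $\tau_f=1$, an attack by $z_f$ on $\Delta_e$ would give a supported attack within $\Delta_e$ under $S-e$. If $\tau_f=2$, an attack by $\Delta_e$ on $z_f$ would give a secondary attack within $\Delta_e$ under $S-e$. In that case $z_f$ cannot attack $\Delta_e$ either, because $\Delta_e$ would have to attack it back. This proves (★).

**Upper bound for single-status attack-relations.** Put $U=G$ and $Z=\mathit{Arg}\setminus G$. Since $v_e\in G$ and $G$ contains no direct attack, $z_e\in Z$. Define
$$K_1(z)=\{w\in G: z\rightharpoonup w\},\qquad K_2(z)=K_1(z)\cup\{w\in G: w\rightharpoonup z\}.$$
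If some $f\ne e$ covered $\{u_e,v_e\}$, then $\Delta_e$ would contain $u_f$ and a member of $K_{\tau_f}(z_f)$, contrary to (★). So Lemma 6 applies. As $|U|=m-|Z|\le m-k$, it gives
$$|E|\ \le\ km-\tfrac32k^2+m\ \le\ \frac{m^2}{6}+m .$$

**Upper bound for debate forests.** Now let $\rightharpoonup$ be a debate forest, and let $L$ be the set of unattacked arguments. From each $\lambda\in L$ there is a unique maximal path of attacks. If this path arrives at $a$ after an even number of steps, let $\mathrm{Br}(\lambda)$ consist of $\lambda$ and every second argument after it, up to and including $a$. Otherwise let $\mathrm{Br}(\lambda)=\emptyset$.

Each $u\in\Delta_e\setminus\{a\}$ attacks an attacker of $\Delta_e$, since otherwise $\Delta_e\setminus\{u\}$ would contradict minimality. So from any $u\in\Delta_e$ other than $a$ we can move two attacks forward within $\Delta_e$. By acyclicity, repeating this brings us to $a$. By self-defence, we can also move two attacks backward within $\Delta_e$ until we arrive at $L$. Hence
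$$\text{each }u\in\Delta_e\text{ satisfies }u\in\mathrm{Br}(\lambda)\subseteq\Delta_e\text{ for some }\lambda\in L. \tag{2}$$

Let $J=G\setminus L$. We have $L\subseteq G$, and each member of $J$ has an attacker outside $G$. Distinct members have distinct attackers, because no argument attacks two others. Thus
$$|L|+2|J|\le m. \tag{3}$$

Discard from $E$ those $e$ with $\tau_e=2$ and $v_e=a$. For all of them, $z_e$ is the unique argument $z$ attacked by $a$. They are bridges for pairs starting at $z$, so they all lie in any fixed out-tree spanning the arguments that $z$ reaches. Hence fewer than $m$ supports are discarded.

For each remaining $e$, the argument $z_e$ attacks some $j_e\in\Delta_e$. For type 1, take $j_e=v_e$. For type 2, $v_e\ne a$ attacks an attacker of $\Delta_e$, and its only target is $z_e$. In both cases $j_e\in J$. By (2), choose $\lambda_e,\mu_e\in L$ with
$$u_e\in\mathrm{Br}(\lambda_e)\subseteq\Delta_e,\qquad j_e\in\mathrm{Br}(\mu_e)\subseteq\Delta_e .$$

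We apply Lemma 6 to the tuples $(\lambda_e,j_e,1,\mu_e)$, with $U=L$, $Z=J$ and
$$K_1(j)=K_2(j)=\{\mu\in L:j\in\mathrm{Br}(\mu)\}.$$
Suppose that some $f\ne e$ covers $\{\lambda_e,\mu_e\}$. Then $u_f$ and $j_f$ both lie in $\mathrm{Br}(\lambda_e)\cup\mathrm{Br}(\mu_e)\subseteq\Delta_e$. Since $z_f\rightharpoonup j_f$, this contradicts (★). So the hypothesis of the lemma holds.

By (3), $|L|\le m-2k$. Counting the discarded supports as well, we get
$$|E|\ \le\ km-\tfrac52k^2+2m\ \le\ \frac{m^2}{10}+2m .$$

**Construction for the lower bounds.** Let $t,r,\ell$ be positive integers. Take the following arguments, with indices ranging over $0,\dots,t$:

- the argument $a$, and arguments $b_i$, $c_i$, $d_i$ for each $i$;
- an argument $w_{j,i}$ for each ordered pair with $j\ne i$;
- disjoint classes $C_0,\dots,C_t$, with $|C_0|=\ell$ and $|C_i|=r$ for $i\ge1$.

The members of $C_i\cup\{d_i\}$ have *index* $i$. Let $P=C_1\cup\dots\cup C_t\cup\{d_0,\dots,d_t\}$, and add an argument $z_p$ for each $p\in P$. Include the attacks
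$$b_i\rightharpoonup a,\qquad c_i\rightharpoonup a,\qquad w_{j,i}\rightharpoonup c_j,\qquad y\rightharpoonup b_0\ \ (y\in C_0),\qquad p\rightharpoonup z_p\ \ (p\in P).$$
We complete the attack-relation in one of two ways, using $\kappa$ arguments per member of $P$.

- *Acyclic version* ($\kappa=2$). For each $p\in P$ of index $i$, add the attack $p\rightharpoonup b_i$.
- *Forest version* ($\kappa=3$). For each $p\in P$ of index $i$, add an argument $v_p$ and the attacks $z_p\rightharpoonup v_p\rightharpoonup b_i$.

In the second version, each argument attacks at most one other. In both versions, $S$ consists of

- the *main supports* $z_p\rightsquigarrow u$, for $p\in C_i$ and $u\in C_j$ with $j<i$;
- the *control supports* $z_{d_i}\rightsquigarrow w_{j,i}$, for $j\ne i$.

Supported arguments are unattacked, so the essential constraint holds. Attacks and supports together are acyclic. To see this, list $C_t,\dots,C_1$, each class followed by its arguments $z_p$. Then list $C_0$, the $d_i$, the $z_{d_i}$, the $w_{j,i}$, the $v_p$, the $b_i$, the $c_i$, and finally $a$. Every attack and support points forward in this list.

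**The argument $a$ is unacceptable under $S$.** Suppose that $\Delta\ni a$ is d-admissible. It attacks each $b_i$, so it meets each $C_i\cup\{d_i\}$. In the forest version, this uses the fact that only $p$ can defend $v_p$.

For each $j$, the set $\Delta$ also attacks $c_j$, so it contains some $w_{j,i}$ with $i\neq j$. Since $d_i\rightharpoonup z_{d_i}\rightsquigarrow w_{j,i}$, we have $d_i\notin\Delta$, and so $\Delta$ meets $C_i$.

Thus, for every $j$, the set $\Delta$ meets a class other than $C_j$. It therefore meets two classes, say in $p\in C_i$ and $u\in C_j$ with $j<i$. Then $p\rightharpoonup z_p\rightsquigarrow u$ is a conflict. So $a$ is not d-acceptable, and hence not s-acceptable or c-acceptable.

**Every main support is needed.** Delete a main support $(z_p,u)$, where $p\in C_i$, $u\in C_j$ and $j<i$. Let
$$\Delta=\{a,p,u,w_{i,j}\}\ \cup\ \{d_l:l\ne i,j\}\ \cup\ \{w_{l,i}:l\ne i\}.$$
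In the forest version, also include $v_x$ for every $x\in P$ in this set.

The set $\Delta$ contains no direct attack. It attacks all the $b_l$ and $c_l$, as well as the attacker of each $v_x$ it contains, so it is self-defending. Its members support nothing. Hence it is closed and contains no supported attack.

It remains to exclude secondary attacks. Support paths have length at most one, and only arguments $z_x$ give supports. Those attacked by $\Delta$ are the following.

- The arguments $z_{d_l}$ with $l\ne i,j$. They support only arguments $w$ with second index $l$, whereas those in $\Delta$ have second index $i$ or $j$.
- The argument $z_u$, if $j\ge1$. It supports only members of classes below $C_j$, which $\Delta$ does not meet.
- The argument $z_p$. Its only support into $\Delta$ has been deleted.

So $\Delta$ is c-admissible, and hence also s-admissible and d-admissible.

For each $\sigma$, the relation $S$ includes a set that is $\sigma$-critical for $a$. By monotonicity, that set contains every main support.

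**Counting the main supports.** Put
$$t=\lceil m^{1/3}\rceil,\qquad r=\Big\lfloor\frac{m}{(2\kappa-1)t}\Big\rfloor,\qquad k=tr .$$
The construction has $\ell+\kappa k+O(t^2)$ arguments. For large $m$, choose $\ell$ to make this number exactly $m$. Then
$$k=\frac{m}{2\kappa-1}+O(m^{1/3}),\qquad \ell=\frac{(\kappa-1)m}{2\kappa-1}+O(m^{2/3}),$$
and the number of main supports is
$$k\ell+\frac{k^2-kr}{2}=\frac{m^2}{2(2\kappa-1)}+O(m^{5/3}).$$
The leading term is $m^2/6$ for $\kappa=2$ and $m^2/10$ for $\kappa=3$. Since $h^{\rm acyc}_d\le h^{\rm one}_d$, both theorems follow. □

### Proof of Proposition 9

Monotonicity and dependence on $\rightsquigarrow^*$ hold under either restriction. So Lemma 1 and the upper bound of Theorem 4 are unaffected. The other upper bounds also go through unchanged: only one type of tuple now occurs, and the proof of (★) uses only attacks of that type.

If only secondary attacks count, the lower bounds are unchanged too. We showed unacceptability using secondary attacks, and our defending sets contain attacks of neither kind.

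If only supported attacks count, reverse every support in the constructions.

- In Theorem 4, the conflict $x\rightharpoonup\bar x\rightsquigarrow y$ becomes $y\rightsquigarrow\bar x\rightharpoonup x$.
- In the forest version, a support into $z_p$ now gives a supported attack on $v_p$. In the proof of unacceptability, count $p\in P$ as present in $\Delta$ only if $v_p\in\Delta$, which forces $p\in\Delta$. The proof then applies as before.
- In the acyclic version, also replace each attack $p\rightharpoonup z_p$ by $z_p\rightharpoonup p$. Add one unattacked argument that attacks every $z_p$, include it in each defending set, and decrease $\ell$ by one. The attack-relation remains acyclic. Each conflict $p\rightharpoonup z_p\rightsquigarrow u$ becomes $u\rightsquigarrow z_p\rightharpoonup p$.

In all three cases the essential constraint holds, the defending sets remain self-defending and free of direct attacks, and support paths have length at most one. A supported attack within a defending set would therefore use a single reversed support. Before the reversal, that support would have given a secondary attack within the same set, which we have excluded. □
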